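# Tight bounds for parametric min-cuts in a network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each arc $e$ of an undirected network with $n$ nodes, $m$ arcs and maximum degree $\Delta$ has capacity $\min\{b_e,\lambda\}$. Aneja, Chandrasekaran and Nair showed that the range of the parameter $\lambda$ can be divided into at most $2m-\Delta$ intervals, each served by a single min-cut tree.

We first lower this bound to $m-\Delta+1$, and give infinitely many networks, dense ones included, that need exactly this many intervals. We then count the cuts themselves. In a network without parallel arcs, however dense, some family of $O(n\log n)$ cuts contains a min-cut for every pair of nodes and every $\lambda$. This bound is best possible up to a constant factor.

*Keywords:* Gomory–Hu trees; Parametric minimum cuts; Multiroute flows

## 1. Introduction

Let $G(N,A,b)$ be an undirected network with $n$ nodes, $m\ge1$ arcs, no loops, capacities $b_e>0$ and maximum degree $\Delta$. It is *simple* if it has no parallel arcs. A *cut* is a partition $\{X,\bar X\}$ of $N$ into two nonempty sets, and is named by either side. For arc weights $w$, let $w(X,Y)$ be the total weight of the arcs between disjoint sets $X$ and $Y$, and let $w(X)=w(X,\bar X)$. We write $u$ for $\{u\}$ and $Y+u$ for $Y\cup\{u\}$.

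The edges of a tree on $N$ are called *links*. Deleting a link defines a cut, whose capacity is the *value* of the link. The tree is a *min-cut tree* if the cut of each link is a min-cut between the ends of that link. Gomory and Hu [9] proved that such a tree exists, that it displays a min-cut for every pair of nodes, and that its construction can start from any min-cut of any pair.

Parametric cuts have been studied when the varying arcs meet the source or the sink [8], and, for all pairs, when only a few arcs vary [3]. Aneja, Chandrasekaran and Nair [2] considered the network $G(\lambda)$ in which every arc varies, with capacity $c_\lambda(e)=\min\{b_e,\lambda\}$. Their algorithm covers all $\lambda\ge0$ by at most $2m-\Delta$ successive min-cut trees. We know of no later improvement of this bound, which is quadratic in $n$ for dense networks.

Near-linear bounds are known for a single unweighted simple graph. Kawarabayashi and Thorup [11] and Lo and Schmidt [14] showed that its nontrivial global min-cuts survive contraction to a nearly linear, respectively linear, number of edges. Abboud, Krauthgamer and Trabelsi [1] distinguished *friendly* cuts, in which every node has a fixed share of its neighbours on its own side. They showed that $O(n\log n)$ edges suffice to preserve a min-cut for each pair whose min-cuts are all friendly. Kenneth-Mordoch and Krauthgamer [12] handled an unfriendly min-cut by removing its terminal. We use both ideas. These results concern one graph at a time, and do not bound the number of cuts that accumulate while the capacities change.

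In Section 2 we show that $m-\Delta+1$ successive trees suffice, and that this bound is attained. Section 3 contains the main result: in a simple network, $O(n\log(2\Delta))$ cuts contain a min-cut for all pairs and all $\lambda$. A construction shows that $\Omega(n\log n)$ cuts may be needed. The main result bounds the size of the solution; we do not claim a corresponding bound on the time needed to find it. Section 4 gives two applications.

## 2. Parametric min-cut trees

A *spectrum of length $L$* consists of numbers $0=\lambda_0<\lambda_1<\dots<\lambda_L=\infty$ and trees $T_1,\dots,T_L$, where $T_\ell$ is a min-cut tree of $G(\lambda)$ for every finite $\lambda\in[\lambda_{\ell-1},\lambda_\ell]$. A tree that recurs is counted each time, as it is in the iteration count of [2].

For a tree $T$ on $N$, let $d_T(e)$ be the number of links on the path joining the ends of arc $e$. The link values of $T$ in $G(\lambda)$ add up to
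$$W_T(\lambda)=\sum_{e\in A}d_T(e)\,c_\lambda(e).$$
The next lemma is known from the work of Hu [10] and de Pina [6]; see also [7]. We include a short proof.

**Lemma 1.** *The min-cut trees of $G(\lambda)$ are exactly the trees that minimize $W_T(\lambda)$.*

**Proof.** For $\theta>0$, call two nodes equivalent if no cut of capacity less than $\theta$ separates them, and let $\kappa(\theta)$ be the number of classes. Let $\kappa_T(\theta)$ be the number of components left when the links of value less than $\theta$ are deleted from $T$. Each class lies in one component. Hence $\kappa_T(\theta)\le\kappa(\theta)$, with equality exactly when every remaining link joins equivalent nodes. Equality for all $\theta$ therefore characterizes the min-cut trees. Both functions are left-continuous step functions, and $W_T(\lambda)=\int_0^\infty(n-\kappa_T(\theta))\,d\theta$. Since a min-cut tree exists, the lemma follows. □

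The functions $W_T$ are piecewise linear and finite in number. So for each $\lambda$, some tree is a min-cut tree of $G(\lambda+\delta)$ for all small $\delta\ge0$. We call it a min-cut tree of $G(\lambda^+)$. The following is the algorithm of [2], with all ties resolved in this way.

**Algorithm.** *Spectrum*

*Step 0:* Set $\lambda_0\leftarrow0$ and $\ell\leftarrow1$.

*Step 1:* Find a min-cut tree $T_\ell$ of $G(\lambda_{\ell-1}^+)$.

*Step 2:* Let $\lambda_\ell$ be the supremum of the numbers $\mu$ such that $T_\ell$ is a min-cut tree throughout $[\lambda_{\ell-1},\mu]$. If $\lambda_\ell=\infty$, stop. Otherwise increase $\ell$ by one and return to Step 1.

Step 1 is the Gomory–Hu procedure applied to the pairs (capacity, right slope), compared lexicographically. In Step 2, each link value is compared with the parametric min-cut value of its ends, computed as in [2, Section 2].

The analysis in [2] follows the slope of $W_T$. Each arc contributes at least one unit to this slope while $\lambda<b_e$, whatever the tree, so we discount that unit.

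**Theorem 1.** *The algorithm produces a spectrum of length at most $m-\Delta+1$.*

**Proof.** Define the nonnegative integers
$$E_\ell=\sum_{e:\,b_e>\lambda_{\ell-1}}\bigl(d_{T_\ell}(e)-1\bigr).$$
By Lemma 1, $T_1$ minimizes $\sum_e d_T(e)$. For the star centred at a node of degree $\Delta$, this sum is $2m-\Delta$. Thus $E_1\le m-\Delta$.

If $\lambda_\ell$ is finite, Lemma 1 shows that $W_{T_{\ell+1}}$ equals $W_{T_\ell}$ at $\lambda_\ell$ and is smaller just to the right. Comparing right slopes gives
$$E_{\ell+1}<\sum_{e:\,b_e>\lambda_\ell}\bigl(d_{T_\ell}(e)-1\bigr)\le E_\ell .$$
Hence there are at most $m-\Delta+1$ trees. □

**Theorem 2.** *For all integers $a\ge4$ and $D\ge10a$, there is a simple network with $n=a+D$, $m=aD-\binom a2$ and $\Delta=D$ in which every spectrum has length at least $m-\Delta+1$.*

**Proof.** The nodes are *hubs* $u_1,\dots,u_a$ and a set $B$ of $D$ further nodes. The arcs are arranged in *rounds* $r=1,\dots,D$, and $u_i$ has one arc in each round $r\ge i$. Arcs of rounds $r>a$ are *heavy*. Choose sets $B_i\subseteq B$ of size $a$, with $B_1,\dots,B_4$ pairwise disjoint. The heavy arcs of $u_i$ go to the $D-a$ nodes of $B\setminus B_i$, and its other arcs go to distinct nodes of $B_i$.

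Let $M=10(3^a+D)$. Put $p_r=3^r$ for $r\le a$, and $p_r=p_{r-1}+M+r$ for $r>a$. Define
$$p_{i,i-1}=0,\qquad p_{i,r}=p_r+(-1)^{r-i}\frac{i}{5a}\quad(r\ge i).$$
The arc of $u_i$ in round $r$ has capacity $b_{i,r}=p_{i,r}-p_{i,r-1}$. To within $2/5$, this is $2\cdot3^{r-1}$ or $3^r$ when $r\le a$, and $M+r$ when $r>a$. Thus all capacities in one round are smaller than all those in the next, and
$$c_\lambda(u_i)=\min_{i-1\le r\le D}\{p_{i,r}+(D-r)\lambda\}.\tag{1}$$

Fix $\lambda=b_{i,r}$. The minimum in (1) is attained at both $r-1$ and $r$. We claim that $c_\lambda(u_j)<c_\lambda(u_i)$ for all $j\ne i$. If $j>r$, this holds because $c_\lambda(u_j)\le(D-r)\lambda$. If $j\le r$, the differences $p_{j,r}-p_{i,r}$ and $p_{j,r-1}-p_{i,r-1}$ are nonzero and of opposite signs. One of them is negative, and (1) gives the claim.

Now put $w=c_\lambda/\lambda$. All arcs have weight at most 1, and heavy arcs have weight at least $0.9$. Hence $2.7\le w(v)\le a$ for $v\in B$, and $a<w(u_j)\le D$ for every hub. Take a cut with at least two nodes on each side, and let $X$ be a side with at most half of the hubs.

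- If $X$ contains no hub, then $w(X)=\sum_{v\in X}w(v)$.
- If $X$ contains exactly one hub $u$, then $w(X)\ge w(u)+\sum_{v\in X\cap B}(w(v)-2)>w(u)$.
- Otherwise, pick two hubs on each side. At least $D-4a$ nodes have heavy arcs to all four, so $w(X)\ge1.8(D-4a)>D$.

In each case $w(X)>w(x)$ for all $x\in X$, so $X$ is not a min-cut for any pair. Every min-cut tree is therefore a star. By Lemma 1, its centre maximizes $c_\lambda(u)$, and so is $u_i$.

Consequently a round with $q$ arcs forces at least $q-1$ changes of tree strictly between its smallest and largest capacities. The $D$ rounds together force $m-D$ changes. □

Taking $D=10a$ gives networks whose spectra have length $\Omega(n^2)$. Yet the trees forced in this proof use only the $n$ single-node cuts. This suggests counting cuts rather than intervals.

## 3. Parametric min-cuts for all pairs

Throughout this section the network is simple. A family of cuts is *complete* if it contains a minimum $s$–$t$ cut of $G(\lambda)$ for every pair $s,t$ and every $\lambda>0$. It is *irredundant* if no proper subfamily is complete.

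**Theorem 3.** *In a simple network, every irredundant complete family has $O(n\log(2\Delta))$ members. The implied constant is absolute.*

Such a family is obtained by discarding redundant cuts, one at a time, from the trees of a spectrum. Each cut retained belongs to one of those trees. Hence the min-cut trees for $O(n\log(2\Delta))$ suitable values of $\lambda$ display, between them, a min-cut for all pairs and all $\lambda$.

We need some definitions for the proof. Fix an irredundant complete family $\mathcal K$, and put
$$w_\lambda(e)=c_\lambda(e)/\lambda=\min\{1,b_e/\lambda\}.$$
These weights give the same min-cuts as $c_\lambda$. They are at most 1 and are nonincreasing in $\lambda$. Call $\lambda$ *regular* if it is not an arc capacity, and any two cuts of equal capacity at $\lambda$ have equal capacity near $\lambda$. All but finitely many $\lambda>0$ are regular.

Each $X\in\mathcal K$ has a *witness* $(s,t,\lambda)$ such that $X$ is the only minimum $s$–$t$ cut of $G(\lambda)$ in $\mathcal K$. By continuity and completeness, this property persists near $\lambda$. We may therefore fix for each $X$ one witness with $\lambda$ regular. We call $s$ and $t$ the *terminals* of $X$, and $w_\lambda(X)$ its *weight*. Its *slope* is the number of its arcs with $b_e>\lambda$. The slope is at most the weight, and the weight is at most $\min\{w_\lambda(s),w_\lambda(t)\}\le\Delta$.

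**Lemma 2.** *The members of $\mathcal K$ with a given slope can be listed as $X_1,\dots,X_q$, with witnesses $(s_j,t_j,\lambda_j)$, so that for $i<j$ we have $w_{\lambda_j}(X_i)\le w_{\lambda_j}(X_j)$ and $X_i$ does not separate $s_j$ from $t_j$. The pairs $s_jt_j$ are distinct and form a forest.*

**Proof.** Let $\sigma$ be the slope, and let $\alpha_j+\sigma\lambda$ be the tangent to the concave function $c_\lambda(X_j)$ at $\lambda_j$. Order the cuts so that $\alpha_1\le\dots\le\alpha_q$. For $i<j$,
$$c_{\lambda_j}(X_i)\le\alpha_i+\sigma\lambda_j\le c_{\lambda_j}(X_j).$$
By the definition of a witness, $X_i$ cannot separate $s_j$ from $t_j$. If the pairs contained a cycle, possibly of length two, the cut of least index would separate exactly one pair on that cycle. This is impossible. □

Cuts of weight less than 1 have slope 0, so there are at most $n-1$ of them. We sort the others into *levels* $k=(33/32)^i$, $i=0,1,\dots$. Level $k$ holds the cuts with weight in $[k,33k/32)$.

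Let $X$ be a cut of level $k$, with witness $(s,t,\lambda)$ and $s\in X$. Adapting the terminology of [1], we call $X$ *unfriendly at $s$* if $w_\lambda(s,X\setminus s)\le k/32$, and *unfriendly at $t$* if $w_\lambda(t,\bar X\setminus t)\le k/32$. If neither holds, $X$ is *friendly*.

We count the friendly cuts first, by random sampling in the manner of Clarkson and Shor [4].

**Lemma 3.** *Each level contains $O(n)$ friendly cuts.*

**Proof.** Only $O(k)$ slopes occur in level $k$. It suffices to show that the number $q$ of friendly cuts of this level with a given slope is $O(n/k)$. List these cuts as $X_1,\dots,X_q$ in the order of Lemma 2. By rooting the forest, name the terminals so that the nodes $s_j$ are distinct, and take $s_j\in X_j$.

Let $\bar w_j$ be $w_\lambda$ for $\lambda=\min_{h\ge j}\lambda_h$. Then $\bar w_j\ge\bar w_h\ge w_{\lambda_h}$ for $h\ge j$. Lemma 2 gives $\bar w_j(X_j)<33k/32$.

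The nodes $t_j$ may repeat often, so we replace them by nodes $t'_j\notin X_j$ with the following properties:

(a) no $X_i$ with $i<j$ separates $s_j$ from $t'_j$;

(b) $\bar w_j(t'_j,\bar X_j\setminus t'_j)>k/32$;

(c) no node occurs more than five times among $s_1,t'_1,\dots,s_q,t'_q$.

If fewer than two indices $h>j$ have $t_h=t_j$, put $t'_j=t_j$. Otherwise let $h,h'$ be the next two such indices. None of $X_1,\dots,X_j$ separates $s_h$ or $s_{h'}$ from $t_j$. Both nodes have $\bar w_j$-degree at least $k$, and together they send less than $33k/32$ to $X_j$. So one of them sends more than $31k/64$ to other nodes of $\bar X_j$, and we take it as $t'_j$. This gives (a) and (b). A node occurs at most once as an $s_j$, and at most twice under each of the two rules, which gives (c).

For $i<j$, let $\gamma(i,j)$ be the $\bar w_j$-weight of the arcs of the cut $X_i$ that meet $s_j$ or $t'_j$. By (c),
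$$\sum_{j>i}\gamma(i,j)\le10\,\bar w_i(X_i)<11k .$$
Choose each index independently with probability $p=1/1408$. Call a chosen $j$ *good* if the sum of $\gamma(i,j)$ over chosen $i<j$ is at most $k/64$. By Markov's inequality, the expected number of chosen indices that are not good is at most $704p^2q=pq/2$. Fix a choice with at least $pq/2$ good indices.

Start with the partition $\{N\}$ and take the good indices in increasing order. When $j$ is reached, $s_j$ and $t'_j$ lie in one part, by (a). Split this part by $X_j$. The arcs from $s_j$ into $X_j$ have $\bar w_j$-weight more than $k/32$, and those among them that cross an earlier chosen cut have weight at most $k/64$. Since the network is simple and weights are at most 1, the new part containing $s_j$ has at least $k/64$ nodes. By (b), the same holds for $t'_j$.

Every part ever created thus has at least $k/64$ nodes. Hence $pq/2\le64n/k$. □

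An unfriendly cut has the form $Y+u$, where $u$ is a terminal and $Y$ has a small boundary. We use the identity
$$w(Y+u)-w(u)=w(Y)-2w(u,Y)=w(Y,\overline{Y+u})-w(u,Y),\qquad u\notin Y.\tag{2}$$
Say that $Y$ is *anchored at $u$* under $w$ if $u\notin Y$ and $w(Y+u)\le w(Y'+u)$ for all $Y'\subseteq Y$.

The next lemma limits the weight of the arcs that ever join a node to a set anchored at it. Let $k>0$, and consider a finite sequence of steps $\tau=1,2,\dots$ with arc weights $1\ge w^1\ge w^2\ge\dots\ge0$. Step $\tau$ specifies a node $u_\tau$ with $w^\tau(u_\tau)\ge k$, and a set $Y_\tau$ anchored at $u_\tau$ under $w^\tau$.

We say that $v$ *joins* $u$ at the first step $\tau$ with $u_\tau=u$ and $v\in Y_\tau$, and we then put $g(u,v)=w^\tau(u,v)$. If there is no such step, $g(u,v)=0$. Let $g(u)=\sum_vg(u,v)$ and $g=\sum_ug(u)$.

**Lemma 4.** *If $g(u)\le k/8$ for every $u$, then $g\le26n$.*

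**Proof.** Call the nodes $u_\tau$ *anchors*. An anchor $u$ is *active* from the start through its *last step*, the last $\tau$ with $u_\tau=u$. An active anchor has weighted degree at least $k$.

*(i) Unions of anchored sets.* Let $u=u_\tau$, and let $U_\tau$ be the union of the sets specified for $u$ up to and including step $\tau$. Let $U$ be the union before this step. Submodularity and anchoring give
$$w^\tau(U_\tau+u)\le w^\tau(U+u)+w^\tau(Y_\tau+u)-w^\tau((U\cap Y_\tau)+u)\le w^\tau(U+u).$$
By (2),
$$w^\tau(U_\tau,\overline{U_\tau+u})\le w^\tau(U,\overline{U+u})+w^\tau(u,Y_\tau\setminus U).$$
The last term is the contribution of this step to $g(u)$. As weights never increase, induction yields
$$w^\tau(U_\tau,\overline{U_\tau+u})\le g(u),\qquad w^\tau(U_\tau)\le2g(u)\le k/4.\tag{3}$$

*(ii) A partition.* We maintain a partition of $N$, initially $\{N\}$. At step $\tau$, let $P$ be the part containing $u_\tau$. If $P\cap U_\tau$ contains an active anchor, split $P$ into $P\cap U_\tau$ and $P\setminus U_\tau$. Afterwards, in either case,
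$$U_\tau\text{ contains no active anchor from the part of }u_\tau.\tag{4}$$

Suppose that $R$ splits occur. Put $z(u,v)=w^\tau(u,v)$ if $u$ and $v$ become separated at step $\tau$, and $z(u,v)=0$ if they never do. By (3), the sum $z$ of these numbers over unordered pairs is at most $Rk/4$.

If $R\ge1$, each final part $P$ contained an active anchor when it was created. Counting the arcs at that anchor gives $k\le|P|+\sum_{u\in P,\,v\notin P}z(u,v)$. Summing over the parts, we get $(R+1)k\le n+Rk/2$. Hence
$$z\le Rk/4\le n/2.\tag{5}$$
(This count is a weighted, time-dependent analogue of the bound on edge-connected components in [14].)

Suppose that $v$ joins $u$ at step $\alpha$, and that $\beta$ is the last step of $u$. Put $x(u,v)=w^\beta(u,v)$ if $u$ and $v$ share a part after step $\beta$. Let $y(u,v)$ be the sum of $w^\tau(u,v)-w^{\tau+1}(u,v)$ over the steps $\alpha\le\tau<\beta$ after which they share a part. In all other cases these quantities are zero. Telescoping gives $g(u,v)\le x(u,v)+y(u,v)+z(u,v)$. If $x$ and $y$ denote the sums over ordered pairs, then by (5),
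$$g\le x+y+n.\tag{6}$$

*(iii) The bound on $x$.* For a node $v$, list the anchors with $x(u,v)>0$ as $u^1,u^2,\dots$, in the order of their last steps. Let $h<i$, and let $\tau$ be the last step of $u^h$. After this step $u^h$, $u^i$ and $v$ share a part, and $u^i$ is active. So $v\in U_\tau$, while $u^i\notin U_\tau$ by (4). The arc $vu^i$ therefore contributes at least $x(u^i,v)$ to the first left side in (3).

Summing (3) over the last steps of all anchors gives $\sum_v\sum_i(i-1)\,x(u^i,v)\le g$. The numbers $x(u^i,v)$ with $i\le4$ total at most $4n$. Hence
$$x\le4n+g/4.\tag{7}$$

*(iv) The bound on $y$.* Colour each anchor red independently with probability $1/8$. For each current part $P$ and each red anchor $r$, we maintain a set $Q(P,r)\subseteq N$, initially empty. For fixed $P$, these sets will be pairwise disjoint and will contain no active anchor of $P$. Writing $P(r)$ for the part of $r$ and $w$ for the current weights, define
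$$\Phi=\sum_{P,r}w(Q(P,r))-2\sum_{r\text{ red and active}}w\bigl(r,Q(P(r),r)\bigr).$$
Step $\tau$ consists of the following four moves.

1. If $P$ is split, put $Q(P\cap U_\tau,r)=Q(P,r)\cap U_\tau$ and $Q(P\setminus U_\tau,r)=Q(P,r)\setminus U_\tau$ for all $r$.
2. If $u=u_\tau$ is red, let $P=P(u)$. Add $Y_\tau$ to $Q(P,u)$, and remove it from $Q(P,r)$ for all $r\ne u$.
3. If this is the last step of $u_\tau$, make that anchor inactive.
4. If there is a further step, lower the weights to $w^{\tau+1}$.

By (4), these moves preserve the stated properties of the sets $Q(P,r)$.

Move 1 raises $\Phi$ by twice the weight of certain arcs of the cut $U_\tau$. These are the arcs lying inside a set $Q(P,r)$, and the arcs joining an active red $r\in P$ to $Q(P,r)$. No arc occurs twice in this list. By (3) and (5), all these increases together are at most $2Rk/4\le n$.

Move 2 does not raise $\Phi$. The argument is a form of the isolation lemma of Dahlhaus et al. [5]. Let $\hat Q_r=Q(P,r)+r$ if $r$ is an active red anchor of $P$, and let $\hat Q_r=Q(P,r)$ for the other red anchors. By (2), the move changes $\Phi$ and $\sum_rw(\hat Q_r)$ by the same amount. Let $\rho(v,v')$ be the number of sets $\hat Q_r$ that separate $v$ from $v'$ before the move. Then $\rho$ satisfies the triangle inequality, and the sum before the move is $\sum_ew(e)\rho(e)$.

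Put $X=Y_\tau+u$. After the move, every node of $X$ lies in $\hat Q_u$ alone. Arcs inside $X$ now contribute nothing to the sum, and arcs outside $X$ contribute as before. An arc $e$ from $X$ to a node $v'\notin X$ contributes $w(e)\rho(u,v')$.

Since $Y_\tau$ is anchored, the max-flow min-cut theorem gives a flow from $u$ that saturates all arcs leaving $X$, on paths that stay in $X$ until their last arc. A path ending at $v'$ has $\rho$-length at least $\rho(u,v')$. Summing over the paths, weighted by their flows, shows that the new contribution of the arcs meeting $X$ is at most the old one.

In moves 3 and 4, only the second term of $\Phi$ can cause an increase. A node $v$ belongs to a set $Q(\cdot,r)$ only after it joins $r$. The pair $(r,v)$ thus accounts for a total increase of at most $2g(r,v)$, through the decreases of its weight and the final deactivation of $r$.

Let $\Lambda$ be the total decrease of the first sum in $\Phi$ during moves of type 4. Initially $\Phi=0$. At the end no anchor is active, so $\Phi\ge0$. Hence $\Lambda\le n+2\sum_{r\text{ red}}g(r)$, and
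$$\mathbb E[\Lambda]\le n+g/4.\tag{8}$$

For a lower bound on $\Lambda$, call $v$ *covered* if $v\in Q(P(v),r)$ for some $r$. A covered node stays covered under all four moves. Now list the anchors with $y(u,v)>0$ as $u^1,u^2,\dots$, in the order in which $v$ joins them. This list does not depend on the colouring.

If one of $u^1,\dots,u^i$ is red, then $v$ is covered at every decrease counted in $y(u^i,v)$. At such a time $u^i$ is an active anchor of $P(v)$, so the arc $vu^i$ leaves a set $Q(P(v),r)$. Its decrease is therefore counted in $\Lambda$. The same decrease cannot also be claimed with the two ends exchanged, since a covered node is not an active anchor. Thus
$$\mathbb E[\Lambda]\ge\sum_v\sum_{i\ge1}\bigl(1-(7/8)^i\bigr)\,y(u^i,v)\ge y-7n.$$
With (8), this gives $y\le8n+g/4$. By (6) and (7), $g\le13n+g/2$, and the lemma follows. □

**Lemma 5.** *Each level contains $O(n)$ unfriendly cuts.*

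**Proof.** Fix a level $k$ and a node $u$ at which $q\ge1$ cuts of this level are unfriendly. Let these cuts be $X_1,\dots,X_q$, with $u\in X_i$ and witnesses $(u,t_i,\lambda_i)$, where $\lambda_1\le\dots\le\lambda_q$. For $\lambda\in[\lambda_1,\lambda_q]$,
$$k\le w_\lambda(u)\le w_{\lambda_1}(u)\le w_{\lambda_1}(X_1)+k/32<34k/32.$$
The arcs at $u$ therefore lose less than $2k/32$ of weight over this interval. So every $X_i$ belongs to the fixed family
$$\mathcal F=\{Y+u:\ u\notin Y,\ w_{\lambda_1}(u,Y)\le3k/32\}.$$

Suppose that $Y+u\in\mathcal F$ and $w_{\lambda_i}(Y+u)\le w_{\lambda_i}(X_i)$. The right side is at most $w_{\lambda_i}(u)$, so (2) gives $w_{\lambda_i}(Y)\le6k/32<k$. Thus $Y$ does not separate $u$ from $t_i$, and $Y+u$ is a $u$–$t_i$ cut. It follows that $X_i$ minimizes capacity over $\mathcal F$ at $\lambda_i$, and that no $X_j$ with $j\ne i$ does. By regularity, both statements also hold near $\lambda_i$.

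Let $\lambda$ increase from $\lambda_1$ to $\lambda_q$, and maintain a minimizer $Y+u$ over $\mathcal F$ as follows. At $\lambda_i$, adopt $X_i$. Whenever the current set is not a minimizer just to the right of $\lambda$, replace it by one that is. Call such a replacement *forced*.

The right slope of the current cut never increases, and each forced replacement lowers it by at least one. At least one forced replacement occurs between $\lambda_i$ and $\lambda_{i+1}$. Hence finitely many sets are adopted, and
$$q-1\le33k/32.\tag{9}$$
Each adopted $Y$ is anchored at $u$ under the weights at the time of its adoption, because $Y'+u\in\mathcal F$ for all $Y'\subseteq Y$. Regard the adoptions as steps, and define $g(u,v)$ and $g(u)$ as for Lemma 4.

We next show that
$$q-1\le2g(u).\tag{10}$$
Let $\varphi$ be the right slope of $c_\lambda(Y+u)-c_\lambda(u)$ for the current $Y$. By (2), $\varphi$ is the number of arcs from $Y$ to $\overline{Y+u}$ minus the number from $u$ to $Y$, counting only arcs with $b_e>\lambda$. Initially, by anchoring and (2),
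$$\varphi\le w_{\lambda_1}(Y,\overline{Y+u})\le w_{\lambda_1}(u,Y)\le g(u).$$

At each $\lambda$, we account for the arcs with $b_e=\lambda$ before making any replacement. Replacements do not raise $\varphi$, and forced ones lower it by at least one. An increase occurs only when $\lambda$ reaches the capacity of an arc $uv$ with $v\in Y$, and it is one unit for each such arc. At the end, $-\varphi$ is at most the number of arcs $uv$ with $v\in Y$ and $b_{uv}>\lambda_q$. The arcs of these two kinds are distinct, and each has $g(u,v)=1$, so there are at most $g(u)$ of them. This proves (10).

Each adoption adds at most $3k/32$ to $g(u)$. If $g(u)>k/8$, keep only the longest initial sequence of adoptions for which $g(u)\le k/8$. For that sequence $g(u)>k/32$. Using (9) if the sequence was shortened and (10) if it was not, we obtain
$$q\le1+33\,g(u),\qquad g(u)\le k/8 .$$

Finally, merge the sequences of all nodes $u$ in order of $\lambda$. Lemma 4 applies, so the level has at most $n+33\cdot26n$ unfriendly cuts. □

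**Proof of Theorem 3.** At most $n-1$ cuts have weight less than 1. The others lie in at most $1+\log_{33/32}\Delta$ levels. By Lemmas 3 and 5, each level has $O(n)$ cuts. □

We have not tried to optimize the constant. The following construction shows that the logarithm is necessary.

**Theorem 4.** *For every $n=2^{h+2}$ with $h\ge1$, there is a simple network with $n$ nodes and $O(n\log n)$ arcs in which every complete family has at least $\frac n8\log_2\frac n2$ cuts.*

**Proof.** Put $\beta_j=n^{-4j}$ and $I_j=[\beta_j,(1+\frac1{2n})\beta_j]$. Let $H_0$ be a path on six nodes with unit capacities; its arcs have *rank* 0. For $j\ge1$, form $H_j$ from disjoint copies of $H_0,\dots,H_{j-1}$, called its *blocks*, and two new nodes $s,t$, called its *poles*. Then $H_j$ has $2^{j+2}$ nodes.

The new arcs of $H_j$ have rank $j$ and are defined as follows. For the block $H_i$, divide $I_j$ into $2^{i+1}$ equal subintervals, and assign to them disjoint pairs of nodes of the block. For a subinterval $[\mu,\mu']$, join both nodes of its pair to one pole by arcs of capacity $(\mu+\mu')/2$. Join them to the other pole by arcs of capacities $\mu$ and $\mu'$, respectively. The poles exchange roles from each subinterval to the next.

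Our network is $H_h$. Each node receives at most two arcs from the poles of each copy that contains it in a block, so $m\le(2h+1)n$.

Consider a copy $H$ of $H_j$, $j\ge1$, inside $H_h$. The function
$$2\min\{(\mu+\mu')/2,\lambda\}-\min\{\mu,\lambda\}-\min\{\mu',\lambda\}$$
vanishes outside $(\mu,\mu')$. Inside, it equals the distance from $\lambda$ to the nearer endpoint. Hence $c_\lambda(s,H_i)-c_\lambda(t,H_i)$ alternates in sign over the $2^{i+1}$ subintervals of the block $H_i$. As $\lambda$ runs through the midpoints of the $2^j$ finest subintervals, the $j$ blocks display all $2^j$ sign patterns. At these midpoints, each difference has absolute value at least $\beta_j/n^2$.

Fix one such midpoint $\lambda$, and let $\nu<n$ be the number of nodes of $H$ joined to its poles. Every $s$–$t$ cut of $H$ contains exactly $\nu$ arcs of rank $j$. Its capacity is less than $(\nu+\frac12)\beta_j$ if it splits no block, and at least $(\nu+1)\beta_j$ otherwise. Thus $H$ has a unique minimum $s$–$t$ cut, which places the blocks according to the sign pattern. Every other $s$–$t$ cut of $H$ is larger by at least $\beta_j/n^2$.

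The arcs of rank greater than $j$ have total capacity less than $n^2\beta_{j+1}=\beta_j/n^2$. When they are deleted, $H$ is a component, and splitting any other component costs at least $\beta_j$. So every minimum $s$–$t$ cut of the whole network induces the above cut on $H$ and splits no other component. In particular, it splits no copy of an $H_i$ with $i\le j$, other than $H$ itself.

A complete family therefore contains $2^j$ cuts for each copy of $H_j$, and different copies require different cuts. The total $K_j$ over all copies within $H_j$ satisfies $K_j=2^j+\sum_{i=1}^{j-1}K_i$. Hence $K_h=(h+1)2^{h-1}=\frac n8\log_2\frac n2$. □

## 4. Applications

We give two consequences of Theorem 3.

### 4.1. Graphs subject to successive arc destructions

Let $G_0\supseteq G_1\supseteq\dots\supseteq G_r$ be unweighted simple graphs on the same $n$ nodes. Then some family of $O(n\log n)$ cuts contains a minimum $s$–$t$ cut of $G_j$ for every pair $s,t$ and every $j$. Here $r$ may be quadratic in $n$.

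To see this, let $G_0$ have $m$ arcs. Give arc $e$ the capacity $(m+1)^i$, where $G_i$ is the last graph containing $e$. At $\lambda=(m+1)^j$, the arcs of $G_j$ have $w_\lambda$-weight 1, and all other arcs together have weight less than 1. Every minimum $s$–$t$ cut of $G(\lambda)$ is thus a minimum $s$–$t$ cut of $G_j$, and Theorem 3 applies. Reversing the sequence gives the same result for arc insertions.

### 4.2. Maximum multiroute flows

A $k$-route flow from $s$ to $t$ is a nonnegative combination of systems of $k$ arc-disjoint $s$–$t$ paths that respects the capacities. Let $v(\lambda)$ be the minimum $s$–$t$ cut capacity in $G(\lambda)$. The maximum total value of a $k$-route flow is $k\lambda^*$, where $\lambda^*$ is the largest $\lambda\ge0$ with $v(\lambda)\ge k\lambda$; see [13] and [2, Section 4.2].

For a cut $X$, concavity shows that the solutions of $c_\lambda(X)\ge k\lambda$ form an interval $[0,\mu_k(X)]$. Hence $\lambda^*$ is the least $\mu_k(X)$ over the $s$–$t$ cuts in any complete family. In a simple network, one family of $O(n\log n)$ cuts therefore contains a cut certifying the maximum $k$-route flow value for every pair of nodes and every $k$.
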